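# Sharp detection boundaries for positive dependence between two interval-censored event times

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Zhang and Zhou (2022) test the association of two interval-censored event times by integrating $D=F-F_1F_2$, and ask whether a weighted integral would be more powerful. We determine how weak a positive dependence, $D\ge0$, can be detected when the right weight is unknown, measuring dependence by the $L_2$ norm of $D$. The event times are bounded and have bounded marginal densities, and their copula is arbitrary. Each is inspected at two separated random times, and the pairs of inspection times cover the range of the event times with density bounded above and below. A Wald test with a flat weight detects dependence of order $n^{-3/8}$, and no fixed bounded weight does better. A weight learned from part of the sample detects $n^{-5/12}(\log\log n)^{1/6}$, and no test does better. Without the sign restriction, the exact boundary is $n^{-2/5}(\log n)^{3/10}$. We also find all three boundaries for every Hölder smoothness $s\ge1$ of $F$. The main tool is a maximal inequality for positively quadrant dependent distributions.

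*Key words and phrases:* Interval censoring, Minimax testing, Positive quadrant dependence, Riesz product, Weighted association test.

## 1. Introduction

When two clinical events can be ascertained only at occasional examinations, each event time is known only up to an interval. One of the first questions asked of such data is whether the two times are associated. Wang and Ding (2000) and Sun, Wang and Sun (2006) studied it within copula models. Ding and Wang (2004) and Jewell, van der Laan and Lei (2005) gave nonparametric tests for current status data, and Kim, Lim and Park (2015) adapted Kendall's $\tau$.

Wu, Zhang and Zhou (2022) gave a model-free test for bivariate interval-censored data. Let $F$ be the joint distribution function, $F_1$ and $F_2$ its marginals, and
$$D(x,y)=F(x,y)-F_1(x)F_2(y).$$
They estimated $\rho=\iint D$ through a spline sieve and showed that the estimator is asymptotically normal and efficient. They closed by asking whether a weighted functional $\rho_w=\iint wD$ could give more power.

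The natural alternatives for their test are the positively quadrant dependent (PQD) distributions, those with $D\ge0$. For these, $\rho=0$ forces independence (Lehmann, 1966). Nothing cancels in the integral, so one might expect the weight to affect only constants. The largest signal that a weight of unit $L_2$ norm can produce is $\|D\|$, the $L_2$ norm of $D$. If that weight were known, or if the data were uncensored (Blum, Kiefer and Rosenblatt, 1961), dependence with $\|D\|$ of order $n^{-1/2}$ could be detected. We ask how large $\|D\|$ must be for positive dependence to be detected from interval-censored data when the weight is not known.

Table 1 gives the answer. It assumes bounded event times and separated inspection times whose pairs cover the range of the event times with density bounded above and below. The exponent $s$ is the Hölder smoothness of $F$. The case $s=1$ requires bounded marginal densities and nothing else.

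**Table 1.** Exact order of the smallest uniformly detectable $\|D\|$

| | Best fixed weight, $D\ge0$ | Best test, $D\ge0$ | Best test, any sign |
|---|---|---|---|
| $1\le s<2$ | $n^{-3/8}$ | $n^{-5/12}(\log\log n)^{1/6}$ | $n^{-2/5}(\log n)^{3/10}$ |
| $s\ge2$ | $n^{-(s+1)/(2s+4)}$ | $n^{-(2s+1)/(4s+4)}$ | $n^{-s/(2s+1)}$ |

No fixed weight improves the worst-case order of the flat one. A learned weight improves it by a power of $n$, and is then optimal among all tests. In the worst case over PQD alternatives, the flat weight is even beaten by a test that makes no use of the sign.

Minimax tests of independence are known for uncensored data (Berrett, Kontoyiannis and Samworth, 2021; Albert et al., 2022). The closest result we know is that of Neykov, Balakrishnan and Wasserman (2021), who obtained the rate $n^{-2/5}$ for conditional independence of discrete variables given one scalar covariate. Here the covariate is a pair of inspection times, and Lipschitz smoothness alone would give $n^{-1/3}$ (Ingster and Suslina, 2003). The last entry of Table 1 is the classical rate for bivariate regression. The middle entry of that row is what the testing radius of an orthant (Wei, Wainwright and Guntuboyina, 2019) suggests after discretization. The first row is our main contribution. It rests on the positivity of the measure $dF$, and we have not found it in the literature.

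Several tools are borrowed. The product of residuals is the generalised covariance measure of Shah and Peters (2020). Learning its weight on a separate subsample follows Scheidegger, Hörrmann and Bühlmann (2022) and Lundborg et al. (2024). Thresholding and sparse priors are familiar from Baraud (2002) and Collier, Comminges and Tsybakov (2017). The prior for unrestricted alternatives uses the Riesz product of Temlyakov (1995), whose support is a binary net (Bilyk and Feldheim, 2017), together with the empty-rectangle argument of Roth (1954).

Section 2 constructs the test, Section 3 states four theorems, and Section 4 discusses their limitations. All lemmas and proofs are in the Supplementary Material that follows.

## 2. Method

### 2.1 A Weighted Wald Statistic

Time is scaled so that $T_1,T_2\in(0,1]$. The event time $T_j$ is inspected at $0\le U_j<V_j\le1$, and we record which of $(0,U_j]$, $(U_j,V_j]$ and $(V_j,1]$ contains it. The vector $(U_1,V_1,U_2,V_2)$ is independent of $(T_1,T_2)$ and has an unknown law $G$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue inner product and norm. Thus $\rho_w=\langle w,D\rangle$, and $\rho=\mathrm{Cov}(T_1,T_2)$ by Hoeffding's identity.

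For convenience there are $3n$ independent subjects, split into three groups of size $n$. Sums over the second and third groups are written $\sum_2$ and $\sum_3$. For each subject, draw $(X,Y)$ at random from the four *corners*
$$(U_1,U_2),\quad(U_1,V_2),\quad(V_1,U_2),\quad(V_1,V_2).$$
The indicators $\Delta_1=1_{[T_1\le X]}$ and $\Delta_2=1_{[T_2\le Y]}$ are observed. Let $q$ be the density of $(X,Y)$, and let $\bar q$ be an upper bound for it.

The first group estimates the marginals. Let $\hat F_1$ be the average of $\Delta_1$ within each of $\lceil n^{1/3}\rceil$ equal bins for $X$, with value zero on an empty bin. Define $\hat F_2$ likewise. For the other subjects put
$$Z=\{\Delta_1-\hat F_1(X)\}\{\Delta_2-\hat F_2(Y)\}.$$
Then $|Z|\le1$ and, given the first group,
$$E(Z\mid X=x,Y=y)=D(x,y)+e(x,y),\qquad e(x,y)=(F_1-\hat F_1)(x)\,(F_2-\hat F_2)(y).\tag{2.1}$$
For a weight $w$, define
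$$W_n(w)=\frac{\sum_3w(X_i,Y_i)Z_i}{\{\sum_3w(X_i,Y_i)^2Z_i^2\}^{1/2}},$$
with $0/0=0$. The *Wald test with weight $w$* rejects independence when $W_n(w)$ exceeds $z_\alpha$, the upper $\alpha$ quantile of $N(0,1)$.

The numerator divided by $n$ estimates $\rho_{wq}$, so $w=1/q$ corresponds to $\rho$ itself. We use this statistic in place of the sieve estimator because the theory for the latter requires $s>3$.

### 2.2 A Learned Weight

Put $\sigma=\max(s,2)$. Put $\ell_n=\log\log n$ if $s<2$, and $\ell_n=1$ if $s\ge2$. Let $A$ be the smallest integer power of $1/4$ with $nA^{\sigma+1}\ge24\bar q\,\ell_n$, and let $\lambda=A^{\sigma/2}$. Then
$$nA\lambda^2\asymp\ell_n.\tag{2.2}$$

We use a family $\mathcal R$ of cells of area $A$, made up of $J$ partitions of the unit square.

- If $s<2$, $\mathcal R$ consists of the dyadic rectangles of area $A$ of all shapes, and $J=1+\log_2(1/A)$.
- If $s\ge2$, $\mathcal R$ consists of the dyadic squares of area $A$, and $J=1$.

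In both cases $J\le e^{\ell_n}$ for large $n$. From the second group compute
$$\hat m_S=\frac1{nA}\sum\nolimits_2Z_i1_S(X_i,Y_i),\qquad v=\sum_{S\in\mathcal R}\hat m_S1_{[\hat m_S>\lambda]}1_S,\qquad\hat w=1+\frac v{\|v\|}.\tag{2.3}$$
The constant in $\hat w$ detects dependence that is spread out. The second term detects dependence that is concentrated on a few rectangles. The weight can be computed in $O(n\log n)$ operations.

## 3. Asymptotic Theorems

**Regularity Conditions:**

**C1** $F$ belongs to the class $\mathcal F_s$, where $s=p+r\ge1$, $p\ge0$ is an integer and $0<r\le1$. This means that on $[0,1]^2$ the partial derivatives of $F$ of order at most $p$ are bounded by $L$, and each derivative $f$ of order $p$ satisfies $|f(x,y)-f(x',y')|\le L(|x-x'|^r+|y-y'|^r)$. The constant $L\ge2$ is fixed.

**C2** The density $q$ exists, and $0<\underline q\le q\le\bar q<\infty$ on $[0,1]^2$.

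**C3** $V_j-U_j\ge\tau_d>0$ almost surely for $j=1,2$.

The class $\mathcal F_1$ consists of all distributions with marginal densities at most $L$, and it contains every $\mathcal F_s$. Condition C4 of Wu, Zhang and Zhou (2022), with inspection range $[0,1]$ and $\tau_d<1/2$, implies C2 and C3. We use C3 only for lower bounds. Below, $c$ and $C$ are positive constants that may change from line to line.

The null hypothesis is $\{F\in\mathcal F_s:D=0\}$. The alternatives are
$$\mathcal A^\pm(d)=\{F\in\mathcal F_s:\|D\|\ge d\},\qquad\mathcal A^+(d)=\{F\in\mathcal A^\pm(d):D\ge0\}.$$
Fix $\alpha\in(0,1)$. A sequence of tests has *asymptotic level* $\alpha$ if the upper limit of its largest null rejection probability is at most $\alpha$.

The first theorem compares the two functionals $\rho$ and $\|D\|$. Its first inequality is a quantitative form of Lehmann's result.

**Theorem 1.** *Suppose that C1 holds and $D\ge0$. Then*
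$$\|D\|^2\le4L\rho^{3/2}\qquad\text{and}\qquad\|D\|\le C\rho^{(\sigma+1)/(\sigma+2)}.\tag{3.1}$$
*Conversely, let $\|w\|\le1$ and $0<t\le1$. There is a PQD distribution in $\mathcal F_s$, with uniform marginals and density at least $1/2$, such that*
$$\langle|w|,D\rangle\le t\qquad\text{and}\qquad\|D\|\ge c\,t^{(\sigma+1)/(\sigma+2)}.$$
*The constants depend only on $s$ and $L$.*

Taking $t$ of order $n^{-1/2}$ gives the boundary for nonrandom weights,
$$\epsilon_n^0=n^{-(\sigma+1)/(2\sigma+4)}.$$

**Theorem 2.** *Suppose that C1 and C2 hold.*

*(i) Let $w$ be a fixed weight bounded away from zero and infinity. Its Wald test has asymptotic level $\alpha$. If $d_n/\epsilon_n^0\to\infty$, its power tends to one uniformly over $\mathcal A^+(d_n)$.*

*(ii) Let $w_n$ be nonrandom weights with $\|w_n\|\le2$, $\|w_n\|_\infty\le n^{1/4}$ and $\liminf\iint_Qw_n^2>0$ for some compact $Q\subset(0,1)^2$. If $d_n/\epsilon_n^0\to0$, there are distributions in $\mathcal A^+(d_n)$ under which $W_n(w_n)\to_dN(0,1)$.*

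Part (ii) covers every fixed bounded nonzero weight after rescaling, including weights that change sign. The main result concerns
$$\epsilon_n^+=\begin{cases}n^{-5/12}(\log\log n)^{1/6},&1\le s<2,\\ n^{-(2s+1)/(4s+4)},&s\ge2.\end{cases}$$
By (2.2), $(\epsilon_n^+)^2\asymp\lambda n^{-1/2}$.

**Theorem 3.** *Suppose that C1–C3 hold.*

*(i) Uniformly over the null hypothesis, $W_n(\hat w)\to_dN(0,1)$. If $d_n/\epsilon_n^+\to\infty$, the power of the Wald test with weight $\hat w$ tends to one uniformly over $\mathcal A^+(d_n)$.*

*(ii) If $d_n/\epsilon_n^+\to0$, then for every sequence of tests of asymptotic level $\alpha$, the upper limit of the smallest power over $\mathcal A^+(d_n)$ is at most $\alpha$. This remains true if $G$ is known, the marginals are known to be uniform, and the joint density is known to lie in $[1/2,3/2]$.*

The iterated logarithm is not a cost of adapting to $s$, since (ii) holds with $s$ known. It comes from the shapes of rectangles. Positivity of $dF$ allows a bump in $D$ whose height is proportional to its area, whatever its aspect ratio. When $s<2$, about $\log n$ aspect ratios are available. A bump can therefore have a squared signal-to-noise ratio of order $\log\log n$ and still go unnoticed.

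The last theorem drops the sign restriction. Put
$$\epsilon_n^\pm=\begin{cases}n^{-2/5}(\log n)^{3/10},&1\le s<2,\\ n^{-s/(2s+1)},&s\ge2.\end{cases}$$

**Theorem 4.** *Suppose that C1–C3 hold.*

*(i) There are tests of asymptotic level $\alpha$, depending on $G$ only through $\underline q$ and $\bar q$, whose power tends to one uniformly over $\mathcal A^\pm(d_n)$ whenever $d_n/\epsilon_n^\pm\to\infty$.*

*(ii) If $d_n/\epsilon_n^\pm\to0$, then for every sequence of tests of asymptotic level $\alpha$, the upper limit of the smallest power over $\mathcal A^\pm(d_n)$ is at most $\alpha$. This remains true if $G$ is known and the marginals are known to be uniform.*

## 4. Concluding remarks

Under C1–C3, weighting improves the worst-case order of the association test only if the weight depends on the data. An optimal weight is the flat weight plus one thresholded term, and the test keeps its normal critical value. The results are asymptotic. For $s<2$ the exponent improves by $1/24$, while sample splitting and the choice of one corner each cost a constant factor. We have not studied finite-sample performance.

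Our model differs from that of Wu, Zhang and Zhou (2022) in that the inspections cover the whole range of the event times. This matters for (3.1). Take marginals uniform on $[-1,2]$ and $D=c\delta\Lambda(x)\Lambda(y)$, where $\Lambda$ rises linearly from 0 to 1 on $[-1,0]$ and returns linearly to 0 on $[0,\delta]$. On the window $[0,1]^2$ one has $\iint D\asymp\delta^3$ and $\iint D^2\asymp\delta^4$, so the first inequality fails for small $\delta$. A smaller window therefore needs a separate treatment of its corners. Condition C2 also excludes studies in which both events are assessed at the same visits. These two settings, and adaptation to unknown $s$, are left open.

## Supplementary Material

Uniform statements are proved along arbitrary sequences $F=F_n$ in the relevant class. The function $D$ vanishes outside the unit square, and $\bar D_R$ denotes its average over a rectangle $R$.

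Put $Q_0=[1/4,3/4]^2$. Fix a nonzero smooth function $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$. For a rectangle $S$, let $\varphi_S$ be $\varphi(x)\varphi(y)$ translated and rescaled to $S$. Then
$$\|\varphi_S\|^2\asymp|S|,\qquad|\partial_1\partial_2\varphi_S|\le C/|S|.$$
A signed sum of such bumps on disjoint rectangles with all sides at least $h$ has Hölder norm, in the sense of C1, at most $Ch^{-s}$.

### S1. A maximal inequality and the proof of Theorem 1

**Lemma 1.** *Let $F\in\mathcal F_1$, $D\ge0$ and $A>0$. Let $MD(z)$ be the supremum of $\bar D_R$ over closed axis-parallel rectangles $R\subset\mathbb R^2$ of area $A$ that contain $z$. Then*
$$\|D\|^2\le2\iint D\,(MD+L^2A).$$

*Proof.* Let $x<x'$ and $y'<y$. The rectangle $(x,x']\times(y',y]$ has nonnegative mass under $F$, and mass at most $L^2(x'-x)(y-y')$ under $F_1F_2$. Since $D(x',y')\ge0$, it follows that
$$D(x,y)\le D(x',y)+D(x,y')+L^2(x'-x)(y-y').\tag{S.1}$$

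Fix $y$ and $t>0$. Let $H$ be a component of the open set $\{x:D(x,y)>t\}$, and let $x'$ be its right end point, so that $D(x',y)=t$. The rectangle $R=\bar H\times[y-A/|H|,y]$ has area $A$ and contains $H\times\{y\}$. Averaging (S.1) over $(x,y')\in R$ gives
$$\int_H\{D(x,y)-t\}\,dx\le|H|(\bar D_R+L^2A)\le\int_H\{MD(x,y)+L^2A\}\,dx.$$
Sum over the components and integrate over $y$ to get
$$\iint(D-t)_+\le\iint1_{[D>t]}(MD+L^2A).$$
Integration over $t>0$ completes the proof. ∎

**Lemma 2.** *Suppose that C1 holds and $D\ge0$. Let $A\le1$ be any power of $1/4$, and define $\lambda$ and $\mathcal R$ from $A$ as in Section 2.2. For every $\theta\ge\lambda$,*
$$\|D\|^2\le C\Big\{\theta\rho+A\sum_{S\in\mathcal R}\bar D_S^2\,1_{[\bar D_S>\theta]}\Big\}.$$

*Proof.* Write $\Gamma_\theta$ for the second term in braces.

Suppose first that $s<2$, so that $\lambda=A$. Let $R$ have area $A$, and put $R'=R\cap[0,1]^2$. Take the narrowest shape in $\mathcal R$ that is at least as wide as $R'$. Its height is at least half that of $R'$. Hence at most six cells $S$ of this shape cover $R'$, and $R'$ lies in the concentric fivefold dilate $S^*$ of each of them. On the unit square we therefore have
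$$MD\le6\theta+6B,\qquad B^2=\sum_{S\in\mathcal R}\bar D_S^2\,1_{[\bar D_S>\theta]}1_{S^*},\qquad\|B\|^2\le25\Gamma_\theta.$$
Lemma 1 gives
$$\|D\|^2\le(2L^2A+12\theta)\rho+60\|D\|\Gamma_\theta^{1/2}.$$
The last term is at most $\|D\|^2/2+1800\Gamma_\theta$, which proves the claim.

Now let $s\ge2$. On each square $S\in\mathcal R$, the function $D$ is within $C\lambda$ of a polynomial of degree at most $p$. All norms on such polynomials are equivalent, and $D\ge0$. Hence $\sup_SD\le C(\bar D_S+\lambda)$, and
$$\|D\|^2\le CA\sum_S\bar D_S(\bar D_S+\lambda)\le C(\theta\rho+\Gamma_\theta).\qquad∎$$

*Proof of Theorem 1.* We may assume $\rho>0$. Since $MD\le\rho/A$, Lemma 1 with $A=\rho^{1/2}/L$ gives the first inequality. This also gives the second when $s\le2$. For $s>2$, Lemma 2 gives $\|D\|^2\le C(A^{s/2}\rho+\rho^2/A)$, and we take $A\asymp\rho^{2/(s+2)}$.

For the converse, let $h$ be the largest power of $1/2$ with $2h^{\sigma+2}\le t$. Among the squares of side $h$ that tile $Q_0$, one square $S$ has $\iint_Sw^2\le4h^2$. Put $D=c_0h^\sigma\varphi_S$. For a small constant $c_0\le1$, the function $xy+D$ belongs to $\mathcal F_s$ and has density at least $1/2$. Finally $\|D\|\asymp h^{\sigma+1}$ and $\langle|w|,D\rangle\le2h\|D\|\le t$. ∎

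### S2. The Wald statistic and the proof of Theorem 2

On each bin, $F_j$ varies by at most $Ln^{-1/3}$ and the expected count is at least $cn^{2/3}$. The usual calculation for a regressogram gives $E\|\hat F_j-F_j\|^2\le Cn^{-2/3}$. Hence $E\|e\|\le Cn^{-2/3}$, and the event $\|e\|\le n^{-3/5}$ has probability tending to one. In all upper bounds we condition on the first group and assume this event.

Let $\pi(x,y)$ be the smallest of the probabilities of the four quadrants at $(x,y)$. On one of these quadrants both factors of $Z$ are at least $1/2$ in absolute value, so
$$E(Z^2\mid X,Y)\ge\pi(X,Y)/16.$$
Under the null hypothesis,
$$\iint\pi=\prod_{j=1}^2\int_0^1\min(F_j,1-F_j)\ge(4L)^{-2}.\tag{S.2}$$

**Lemma 3.** *Let $w$ depend only on the first two groups, with $\|w\|\le2$.*

*(a) If $\sqrt n\langle w,qD\rangle\to\infty$ in probability, then $n^{-1/2}\sum_3w(X_i,Y_i)Z_i$ and $W_n(w)$ both tend to infinity in probability.*

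*(b) If $\sqrt n\langle w,qD\rangle\to0$, $\|w\|_\infty\le n^{1/4}$ and $\iint w^2\pi\ge c$, then $W_n(w)\to_dN(0,1)$.*

*Proof.* Condition on the first two groups. By (2.1), the summands are independent with mean $\langle w,qD\rangle+O(n^{-3/5})$ and second moment $\mu_2\le4\bar q$. Part (a) follows from the Chebyshev and Markov inequalities.

In (b) the mean is $o(n^{-1/2})$, $\mu_2$ is bounded below, and the summands are bounded by $n^{1/4}$. The Berry–Esseen theorem applies to the numerator with error $O(n^{-1/4})$. The average of the squared summands has mean $\mu_2$ and variance $O(n^{-1/2})$. Slutsky's theorem completes the proof. ∎

*Proof of Theorem 2.* For (i), rescale $w$ so that $\|w\|\le2$. The level follows from Lemma 3(b) and (S.2). Over $\mathcal A^+(d_n)$, (3.1) gives $\sqrt n\rho\to\infty$. Since $\langle w,qD\rangle\ge c\rho$, Lemma 3(a) applies.

For (ii), apply the converse part of Theorem 1 to $w_n/2$ with $t=Cd_n^{(\sigma+2)/(\sigma+1)}=o(n^{-1/2})$. The resulting distributions lie in $\mathcal A^+(d_n)$ and satisfy $\sqrt n\langle w_n,qD\rangle\to0$. Their densities are at least $1/2$, so $\pi\ge c$ on $Q$. Lemma 3(b) applies. ∎

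### S3. Proof of Theorem 3(i)

We have $\hat w\ge1$ and $\|\hat w\|\le2$. Write $a_S=\hat m_S1_{[\hat m_S>\lambda]}$. Then $\|v\|_\infty\le J\max_Sa_S$ and $\|v\|\ge A^{1/2}\max_Sa_S$. Since $A\ge n^{-1/3}$, for large $n$
$$\|\hat w\|_\infty\le1+JA^{-1/2}\le n^{1/4}.$$
The null limit follows from Lemma 3(b) and (S.2).

For the power, suppose that $D\ge0$ and $B_n:=\|D\|^2\sqrt n/\lambda\to\infty$. Then
$$\langle\hat w,qD\rangle\ge\underline q\rho+\frac{\langle v,qD\rangle}{\|v\|},$$
and both terms are nonnegative. If $\sqrt n\rho\to\infty$, Lemma 3(a) finishes the proof. Passing to subsequences, we may therefore assume $\rho=O(n^{-1/2})$. It remains to show that $\sqrt n\langle v,qD\rangle/\|v\|\to\infty$ in probability.

*Step 1: locating the dependence.* Put $m_S=A^{-1}\iint_SqD$ and $\Theta=\min(B_n^{1/2},\log n)$, so that $\Theta\to\infty$. Define
$$\mathcal S=\{S\in\mathcal R:m_S>\Theta\lambda\},\qquad\Gamma=A\sum_{S\in\mathcal S}m_S^2.$$
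Since $m_S\ge\underline q\bar D_S$, Lemma 2 with $\theta=\Theta\lambda/\underline q$ gives $\|D\|^2\le C(\Theta\lambda\rho+\Gamma)$. Here $\Theta\lambda\rho=o(\|D\|^2)$, so
$$\sqrt n\,\Gamma/\lambda\to\infty.\tag{S.3}$$
By (2.1) and the choice of $A$, for large $n$,
$$|E\hat m_S-m_S|\le\bar qA^{-1/2}n^{-3/5}\le\frac\lambda4,\qquad\mathrm{Var}(\hat m_S)\le\frac{\bar q}{nA}\le\frac{\lambda^2}{24}.\tag{S.4}$$

*Step 2: the signal.* For $S\in\mathcal S$, Chebyshev's inequality and (S.4) give $\Pr(\hat m_S\le m_S/2)\le\Theta^{-2}$. By Markov's inequality, with probability at least $1-2\Theta^{-2}$, the cells with $\hat m_S\le m_S/2$ contribute at most half of $\Gamma$. Every other cell of $\mathcal S$ has $a_S\ge m_S/2$. Thus, with probability tending to one,
$$\langle v,qD\rangle=A\sum_{S\in\mathcal R}a_Sm_S\ge\Gamma/4.\tag{S.5}$$

*Step 3: the norm of $v$.* Each point lies in $J$ cells, so $\|v\|^2\le JA\sum_Sa_S^2$.

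Consider first a cell with $m_S\le\lambda/4$, and put $\xi=\hat m_S-E\hat m_S$. Then $a_S^2\le4\xi^21_{[\xi>\lambda/2]}$. For $u\ge\lambda/2$, Bernstein's inequality gives
$$\Pr(\xi>u)\le\exp\Big(-\frac{nAu^2}{2\bar q+4u/3}\Big)\le\exp\Big(-\frac{nA\lambda u}{6\bar q}\Big)\le e^{-4\ell_nu/\lambda}.$$
Integrating this tail yields $Ea_S^2\le4\lambda^2e^{-2\ell_n}$. There are at most $J/A$ such cells. Their contribution to the bound on $E\|v\|^2$ is at most $4J^2e^{-2\ell_n}\lambda^2\le4\lambda^2$.

For a cell with $m_S>\lambda/4$, (S.4) gives $Ea_S^2\le5m_S^2$. Moreover,
$$A\sum_{S\notin\mathcal S}m_S^2\le\Theta\lambda A\sum_{S\in\mathcal R}m_S\le\Theta\lambda J\bar q\rho.$$
Since $\Theta J^2\rho=O(n^{-1/2}\log^3n)=o(\lambda)$, we conclude that
$$E\|v\|^2\le C(\lambda^2+J\Gamma).\tag{S.6}$$

By (S.3), $n\Gamma^2/\lambda^2\to\infty$. Also $n\Gamma/J\ge\sqrt n\lambda/J\to\infty$. Together with (S.5) and (S.6), these give $n\langle v,qD\rangle^2/\|v\|^2\to\infty$ in probability. ∎

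### S4. Proof of Theorem 3(ii)

Put $\beta=\min(\tau_d,1/4)^2$ and $K=4\bar q/\beta$.

**Lemma 4.** *Let $D$ be a random function vanishing outside $Q_0$, such that $xy+D$ is a distribution function and $K|D|\le1$. Let $D'$ be an independent copy. Suppose that*
$$\limsup E\exp(3nK^2\langle D,D'\rangle)\le1.$$
*Then the total variation distance between the law of the data under $xy$ and its mixture under $xy+D$ tends to zero.*

*Proof.* Let $z$ be uniform on the unit square, and let $\zeta=\pm1$ have conditional mean $KD(z)$. We show that one censored observation can be generated from $(z,\zeta)$ without knowing $D$.

Write $\omega$ for the inspection vector and $z_1(\omega),\dots,z_4(\omega)$ for its corners. Their densities satisfy $q_1+\dots+q_4=4q$. The inspections divide the square into nine cells. Let $p(\omega)$ be the vector of cell areas. Under $xy+D$, the vector of cell probabilities is
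$$p(\omega)+\sum_{i=1}^4D(z_i(\omega))\,u_i,$$
where $u_i$ has entries $\pm1$ on the four cells adjacent to corner $i$, is zero elsewhere, and sums to zero. If $z_i(\omega)\in Q_0$, these four cells have area at least $\beta$ by C3.

Given $(z,\zeta)$, select the index $i$ with probability $q_i(z)/(4\bar q)$, and select no index with the remaining probability.

- If $i$ is selected, draw $\omega$ from $G$ conditioned on $z_i(\omega)=z$. Then draw a cell from the probability vector $p(\omega)+\beta\zeta1_{Q_0}(z)u_i$.
- If no index is selected, draw $\omega$ from $G$ and a cell from $p(\omega)$.

The output has law
$$G(d\omega)\Big\{p(\omega)+\frac{\beta K}{4\bar q}\sum_{i=1}^4D(z_i(\omega))u_i\Big\},$$
which is the required one.

Randomization cannot increase total variation, so it suffices to consider $3n$ copies of $(z,\zeta)$. Their likelihood ratio against $D=0$ is $\prod_i\{1+K\zeta_iD(z_i)\}$, where $i$ now indexes the copies. The chi-square divergence of the mixture is
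$$E(1+K^2\langle D,D'\rangle)^{3n}-1\le E\exp(3nK^2\langle D,D'\rangle)-1.\qquad∎$$

*The prior.* Take $A$ and $\lambda$ from Section 2.2. Let $k$ be a power of 4 with $k\asymp(A\ell_n)^{-1/2}$, and tile $Q_0$ by $k$ equal square blocks. Put
$$J_0=\lfloor\tfrac{2-s}{24}\log_2n\rfloor\ \text{ if }s<2,\qquad J_0=1\ \text{ if }s\ge2.$$
Independently in each block, choose $j$ uniformly from $\{0,\dots,J_0-1\}$. Tile the block by rectangles with sides $2^jA^{1/2}$ and $2^{-j}A^{1/2}$, and choose one of them, $S$, uniformly. These rectangles fit into a block for large $n$, because $2^{J_0}A^{1/4}\to0$. Set
$$D=\delta\lambda\sum_{\text{blocks}}\varphi_S,\qquad\delta=Cd_n/\epsilon_n^+\to0.$$

Then $D\ge0$ and $|\partial_1\partial_2D|\le C\delta\lambda/A\le C\delta$. The Hölder norm of $D$ is at most $C\delta\lambda(2^{J_0}A^{-1/2})^s$, which is $O(\delta)$ in both cases. So for large $n$, $xy+D$ is a PQD member of $\mathcal F_s$ with uniform marginals and density in $[1/2,3/2]$. By (2.2),
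$$\|D\|^2\asymp\delta^2kA\lambda^2\asymp\delta^2\lambda n^{-1/2}.$$
Hence $\|D\|\ge d_n$ if the constant in $\delta$ is large enough.

*The second moment.* Put $a=3nK^2\delta^2A\lambda^2$, so that $a=o(\ell_n)$. Consider two independent choices $S,S'$ in one block, with shapes $j,j'$, and put $t=|j-j'|$. Given the shapes, $S$ and $S'$ overlap with probability $4kA2^t$, and their overlap then has area $A2^{-t}$. The block therefore contributes to $E\exp(3nK^2\langle D,D'\rangle)$ a factor of at most
$$1+4kA\,E\{2^t(e^{a2^{-t}}-1)\}.$$
Comparison of power series gives $2^t(e^{a2^{-t}}-1)\le a+2^{-t}ae^a$. Also $E2^{-t}\le3/J_0$. Finally $e^a\le3J_0$ for large $n$, because $a=o(\ell_n)$. So the factor is at most $1+40kAa$, and
$$E\exp(3nK^2\langle D,D'\rangle)\le\exp(40k^2Aa)\le\exp(Ca/\ell_n)\to1.$$
By Lemma 4, the average power of any test under this prior exceeds its rejection probability at $xy$ by at most $o(1)$. ∎

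### S5. Proof of Theorem 4(i)

For a dyadic interval $I$, let $h_I$ be its $L_2$-normalized Haar function, positive on the left half. Its primitive $H_I$ is a tent on $I$ with height $|I|^{1/2}/2$ and integral $|I|^{3/2}/4$. For a dyadic rectangle $S=I_1\times I_2$, put $h_S=h_{I_1}\otimes h_{I_2}$ and $H_S=H_{I_1}\otimes H_{I_2}$. We say that $S$ has shape $(j,k)$ if its sides are $2^{-j}$ and $2^{-k}$. Fubini's theorem gives
$$\langle D,h_S\rangle=\iint H_S\,dD.\tag{S.7}$$
Let $P_b$ be the orthogonal projection onto the span of the indicators of the dyadic rectangles of area $2^{-b}$. Its rank is at most $(b+1)2^b$.

**Lemma 5.** *There are numbers $\eta_i\to0$, depending only on $L$, such that for all $F\in\mathcal F_1$ and $b,i\ge1$,*
$$\|D-P_{b+i}D\|^2\le\eta_i(\|D\|^2+b4^{-b}).$$

*Proof.* Let $\mu$ be the law of $(T_1,T_2)$, and put $\nu(S)=\mu(S)+L^2|S|$. By (S.7), $\langle D,h_S\rangle^2\le|S|\nu(S)^2$.

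Let $I^-$ and $I^+$ be the neighbours of $I$ of the same length, and put $g_I=|I|^{-1/2}(1_{I^+}-1_{I^-})$. If $|I'|=2^{-t}|I|$ with $t\ge0$, then $|\langle g_I,g_{I'}\rangle|\le2^{1-t/2}$. This inner product vanishes unless the threefold dilate of $I'$ contains a jump of $g_I$. For fixed $t$, each interval therefore has a bounded number of nonzero inner products. The Gram matrix of the $g_I$ has bounded absolute row sums, so it is a bounded operator, and so is its tensor square. With $g_S=g_{I_1}\otimes g_{I_2}$, it follows that
$$\sum_S\langle D,g_S\rangle^2\le C\|D\|^2.$$

The quantity $|S|^{-1/2}\langle D,g_S\rangle$ is an average of increments of $D$ over rectangles that contain $S$ and have area at most $9|S|$. It is therefore at least $\mu(S)-9L^2|S|$. Thus $|S|^{1/2}\nu(S)\le|\langle D,g_S\rangle|+10L^2|S|^{3/2}$, and
$$\sum_{|S|=2^{-b}}|S|\nu(S)^2\le C(\|D\|^2+b4^{-b}).$$

A shape $(j,k)$ with $j+k=b+t$ refines the shape $(j\wedge b,\,b-j\wedge b)$. This assignment is at most $(t+1)$-to-one, and refining a partition decreases $\sum\nu(S)^2$. Hence
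$$\sum_{|S|=2^{-b-t}}\langle D,h_S\rangle^2\le C(t+1)2^{-t}(\|D\|^2+b4^{-b}).$$
The range of $P_{b+i}$ contains every $h_S$ with $|S|\ge2^{2-b-i}$, so only the terms with $t\ge i-1$ remain.

The other nonconstant basis functions are $h_I\otimes1$ and $1\otimes h_I$. Their coefficients are at most $C|I|^{3/2}$ in absolute value because $D$ is Lipschitz. Those outside the range of $P_{b+i}$ contribute at most $C4^{-b-i}$. Summing proves the lemma. ∎

*The test.* We choose a projection $P$ as follows.

- If $s<2$, take $2^b\asymp n^{2/5}(\log n)^{1/5}$ and $P=P_{b+i}$, where $i$ is fixed so that $2\eta_i\le\{\underline q/(2\bar q)\}^2$. Here $b4^{-b}\asymp(\epsilon_n^\pm)^2$.
- If $s\ge2$, let $P$ project onto piecewise polynomials of degree at most $p$ on a square grid of mesh $h\asymp n^{-1/(2s+1)}$. Here $\|D-PD\|\le Ch^s\asymp\epsilon_n^\pm$.

In both cases the rank $N$ of $P$ satisfies $\sqrt N/n\le C(\epsilon_n^\pm)^2$. Let $\{\phi_l\}$ be an orthonormal basis of the range of $P$, and put
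$$\tilde v=\sum_l\phi_l\,\frac1n\sum\nolimits_2Z_i\phi_l(X_i,Y_i),\qquad\tilde w=\frac{\tilde v}{\|\tilde v\|}.$$
Reject when $n^{-1/2}\sum_3\tilde w(X_i,Y_i)Z_i>(\bar q/\alpha)^{1/2}$. Under the null hypothesis this sum has conditional mean $o(1)$ and variance at most $\bar q$. The test has asymptotic level $\alpha$ by Chebyshev's inequality.

Suppose that $\|D\|/\epsilon_n^\pm\to\infty$. For large $n$ we have $\|D-PD\|\le\underline q\|D\|/(2\bar q)$, by Lemma 5 when $s<2$. With $u=P(qD)$,
$$\|u\|\ge\frac{\langle qD,PD\rangle}{\|D\|}\ge\underline q\|D\|-\bar q\|D-PD\|\ge\frac{\underline q\|D\|}2.$$
Hence $n\|u\|^2/\sqrt N\to\infty$. Now $E\tilde v=u+P(qe)$, and $\mathrm{Var}\langle\tilde v,f\rangle\le\bar q\|f\|^2/n$ for every $f$. Therefore
$$\langle\tilde v,qD\rangle=\|u\|^2+O_P(\|u\|n^{-1/2}),\qquad\|\tilde v\|\le\|u\|+O_P\{(N/n)^{1/2}\}.$$
Thus $\sqrt n\langle\tilde w,qD\rangle\to\infty$ in probability, and Lemma 3(a) applies. ∎

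### S6. Proof of Theorem 4(ii)

**Lemma 6.** *For every large integer $m$, there is a random smooth function $\Psi$ supported in $[0,2]^2$ with the following properties.*

*(a) $E\Psi=0$ and $\partial_1\partial_2\Psi\ge-1$.*

*(b) The first derivatives of $\Psi$ are bounded by 1, and its second derivatives by $C2^m$.*

*(c) $\|\Psi\|^2\ge cm4^{-m}$ almost surely.*

*(d) $E\langle\Psi,\Psi'\rangle^2\le Cm2^{-5m}$ for an independent copy $\Psi'$.*

*Proof.* With independent random signs $\xi_S$, define on the unit square
$$f=\prod_{j=0}^{m-1}\Big(1+\sum_{S\text{ of shape }(j,\,m-1-j)}\xi_S|S|^{1/2}h_S\Big).$$
Then $Ef=1$.

*The covariance of $f$.* Put $\kappa_j(x,x')=2^{-j}\sum_{|I|=2^{-j}}h_I(x)h_I(x')$. For $i<j$ we have $\kappa_i\kappa_j=\kappa_j$, because $\kappa_i=1$ wherever $\kappa_j\ne0$. Hence
$$\begin{aligned}Ef(x,y)f(x',y')&=\prod_{j=0}^{m-1}\{1+\kappa_j(x,x')\kappa_{m-1-j}(y,y')\}\\&=1+\sum_{\mathcal B}\kappa_{\max\mathcal B}(x,x')\,\kappa_{m-1-\min\mathcal B}(y,y'),\end{aligned}$$
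where $\mathcal B$ runs over the nonempty subsets of $\{0,\dots,m-1\}$. There are at most $2^t$ subsets with given extremes at distance $t$, and their shape has area $2^{1-m-t}$. It follows that
$$f-1=\sum_Sc_Sh_S,$$
where the $c_S$ are uncorrelated, $Ec_S^2\le2^{1-m}$, and only shapes with $j,k\le m-1\le j+k$ occur.

In particular, $f$ is a density with uniform marginals. It takes the values $0$ and $2^m$ and is constant on dyadic squares of side $2^{-m}$. So it is supported on exactly $2^m$ of these squares. Put
$$\Psi_0(x,y)=\int_0^x\!\!\int_0^y(f-1)=\sum_Sc_SH_S,$$
extended by zero. This function satisfies (a), and its first derivatives are bounded by 1.

*The norm.* Consider the $m$ shapes with $j+k=m+1$ and $1\le j,k\le m$. Each has $2^{m+1}$ rectangles, and $f$ vanishes on at least half of them. On such a rectangle, (S.7) gives $|\langle\Psi_0,h_S\rangle|=|S|^{3/2}/16$. By Bessel's inequality, $\|\Psi_0\|^2\ge2^{-11}m4^{-m}$.

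*The second moment.* Let $j\le j'$. There are $2^{j'}$ overlapping pairs $I,I'$ of lengths $2^{-j},2^{-j'}$, and each has $\langle H_I,H_{I'}\rangle\le2^{-j/2-3j'/2}$. Therefore, for any $j$ and $j'$,
$$\sum_{|I|=2^{-j},\,|I'|=2^{-j'}}\langle H_I,H_{I'}\rangle^2\le2^{-3(j+j')/2-|j-j'|/2}.$$
Applying this in both coordinates gives
$$\begin{aligned}E\langle\Psi_0,\Psi_0'\rangle^2&=\sum_{S,S'}Ec_S^2\,Ec_{S'}^2\,\langle H_S,H_{S'}\rangle^2\\&\le4^{1-m}\sum_{(j,k),(j',k')}2^{-3(j+k+j'+k')/2-|j-j'|/2}\le Cm2^{-5m}.\end{aligned}$$
In the last step, summation over $k\ge m-1-j$ and $k'\ge m-1-j'$ gives $C2^{-3m}$, and summation over $j,j'$ gives $Cm$.

*Smoothing.* Let $\Psi$ be the convolution of $\Psi_0$ with the probability density proportional to $\varphi(2^mx)\varphi(2^my)$. Properties (a) and (b) follow. Since $\|\Psi-\Psi_0\|\le4\cdot2^{-m}$, (c) holds for large $m$. The left side of (d) is the squared Hilbert–Schmidt norm of the covariance operator of $\Psi$. Convolution is a contraction on $L_2$, so it cannot increase this norm. ∎

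*The case $s<2$.* Put $\delta=Cd_n/\epsilon_n^\pm\to0$ and
$$m=\lfloor\tfrac{2-s}{20}\log_2n\rfloor,\qquad A_1=n^{-2/5}(\log n)^{-1/5}.$$
Let $h$ be a power of $1/2$ with $h^2\asymp A_12^m$. Tile $Q_0$ by squares of side $2h$ with lower left corners $z_l$. With independent copies $\Psi_l$ from Lemma 6, set
$$D(z)=\delta h^2\sum_l\Psi_l\{(z-z_l)/h\}.$$

Then $xy+D$ has uniform marginals and density at least $1-\delta$. The first derivatives of $D$ are at most $h$, and its second derivatives are at most $C2^m$. By interpolation, its Hölder norm is at most $Ch^{2-s}2^{m(s-1)}$, which tends to zero. So $xy+D\in\mathcal F_s$ for large $n$. By Lemma 6(c),
$$\|D\|^2\ge c\delta^2h^4m4^{-m}\asymp\delta^2(\epsilon_n^\pm)^2.$$
Hence $\|D\|\ge d_n$ if the constant in $\delta$ is large enough.

We have $3nK^2\langle D,D'\rangle=\sum_l\gamma_l$, where
$$\gamma_l=3nK^2\delta^2h^6\langle\Psi_l,\Psi_l'\rangle.$$
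These variables are independent and have mean zero. Since $nh^6\to0$, they are bounded by 1 for large $n$, so $Ee^{\gamma_l}\le1+E\gamma_l^2$. There are $1/(16h^2)$ of them. Lemma 6(d) gives
$$E\exp(3nK^2\langle D,D'\rangle)\le\exp(C\delta^4n^2h^{10}m2^{-5m})\le\exp(C\delta^4n^2A_1^5m)\le e^{C\delta^4}\to1.$$

*The case $s\ge2$.* Take $\delta$ as above, and tile $Q_0$ by squares $S$ of side $h\asymp n^{-1/(2s+1)}$. With independent random signs, set
$$D=\delta h^s\sum_S\xi_S\varphi_S.$$
Then $xy+D\in\mathcal F_s$ for large $n$, and $\|D\|\asymp\delta\epsilon_n^\pm$. The same calculation bounds the second moment by
$$\exp(C\delta^4h^{-2}n^2h^{4s+4})\le e^{C\delta^4}\to1.$$

In both cases Lemma 4 completes the proof. ∎
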